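# The unit-norm constraint sets sharp limits on oracle inference in longitudinal single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index coefficients are usually identified by giving them unit length and eliminating the first one, $\delta_{01}$. Oracle theory then asserts that every contrast of the remaining coefficients is asymptotically normal with its sandwich variance. For $n$ subjects, Green et al. (2021) prove this under conditions that restrict the number $p_1$ of important index covariates to $o(n^{1/5})$. We study how far $p_1$ can grow when the covariance is well conditioned and $\delta_{01}$ is bounded away from one. No estimator of unit length can satisfy the assertion, and also be normal in its first coordinate, unless $p_1=o(\sqrt n\,\delta_{01})$. For arbitrary estimators, with Gaussian errors and $o(n)$ sub-Gaussian covariates, we prove an efficiency bound that adds a curvature term to the classical variance. Under strong smoothness conditions and with $o(n^{1/2})$ important covariates, the spline estimating equations, trimmed if necessary, reach the first limit. A rescaled solution is then normal for every contrast, with a variance of the corrected form. For a Gaussian design with equal coefficients and a sufficiently smooth link, the limits are exactly $p_1=o(n^{1/3})$ for unit-length estimators and $p_1=o(n^{1/2})$ for all locally uniform estimators.

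**KEYWORDS**
curvature, efficiency bound, generalized estimating equations, identifiability, oracle property, single-index model

## 1 | INTRODUCTION

Longitudinal gene expression studies record many candidate regulators, and a fitted model may retain a sizable number of them. In the yeast cell cycle analysis of Green et al. (2021), about two dozen transcription factors enter one index. A natural next question concerns the combined effect of a group of factors. This effect is a contrast of many index coefficients, and the oracle property is what justifies a Wald interval for it.

The underlying model is $Y=h(X\delta_0)+\epsilon$, possibly with $q_1$ linear terms and a known link. Since $h$ is unknown, one imposes $\|\delta_0\|=1$ and eliminates $\delta_{01}>0$. Theorems 2 and 3(iv) of Green et al. (2021) give asymptotic normality for every contrast of the free coefficients. Their growth condition implies $p_1+q_1=o(n^{1/5})$.

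We show that the constraint itself limits any improvement. Every unit vector $\hat\delta$ satisfies

$$\delta_0^T(\hat\delta-\delta_0)=-\tfrac12\|\hat\delta-\delta_0\|^2. \tag{1}$$

For a typical estimator, the right side has size $p_1/n$ and fluctuates by $\sqrt{p_1}/n$. The sandwich formula gives the left side variance zero. Removing the first coordinate hides this degeneracy, but leaves a contrast whose nominal standard error is only of order $\delta_{01}/\sqrt n$. These three scales produce two limits.

| Estimators | Limit on $p_1$ | Equal coefficients |
|---|---|---|
| Unit length, first coordinate also normal | $o(\sqrt n\,\delta_{01})$ | $o(n^{1/3})$ |
| Arbitrary, efficient and locally uniform | $o(n\delta_{01}^2)$ | $o(n^{1/2})$ |

The first limit needs only a well-conditioned covariance and no model (Theorem 1). The second follows from an efficiency bound for Gaussian errors (Theorem 2). Theorems 3 and 4 give the positive results for smooth models with $p_1+q_1=o(n^{1/2})$, including ultra high-dimensional penalized fits. Section 5 gives a Gaussian design in which the first limit is exact, and the second is exact whenever $\delta_{01}=O(p_1^{-1/2})$.

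Earlier work on growing dimension mainly concerns the error of linearizing an estimator. Portnoy (1988) and Lin et al. (2024) identify a barrier at $p^2\asymp n$ for plug-in estimators, and the latter move it by jackknifing. Wang (2011) treats linear estimating equations for clustered data when $p^3/n\to0$. Andresen and Spokoiny (2014) study the critical dimension of profile estimators. For recent single-index inference, see Eftekhari et al. (2021), Cui et al. (2024) and Xu et al. (2026). Our first obstruction appears even where the linearization is accurate.

The closest ideas come from two other problems. Koltchinskii and Lounici (2016) and Koltchinskii et al. (2020) remove the bias of a sample eigenvector by rescaling it, and we borrow that device. The efficiency theory of the latter keeps the first-order variance away from zero, whereas our limits come from contrasts for which it vanishes. Such contrasts behave like quadratic functionals, and our mixture prior follows that literature (Ingster and Suslina, 2003; Collier et al., 2017). To our knowledge, the two limits, the sharp variance bound and its simultaneous attainment over all contrasts are new for single-index models.

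## 2 | MODEL

### 2.1 | Generalized partially linear single-index models for longitudinal data

We observe $n$ independent, identically distributed subjects, each at a fixed number $m$ of visits. Until Section 4.2 only important covariates are included. They form the $m\times s$ matrix $W_i=(X_i,Z_i)$, where $s=p_1+q_1$. The model is

$$E(Y_i\mid W_i)=\mu(\eta_i),\qquad \eta_i=h(U_i)+Z_i\beta_0,\qquad U_i=X_i\delta_0,\qquad\|\delta_0\|=1. \tag{2}$$

Here $\mu$ is a known inverse link, and scalar functions act componentwise. Throughout, $p_1\to\infty$, and $\delta_{01}$ is positive and bounded away from one. Constants $c,C>0$ do not depend on $n$. Matrix norms are operator norms unless marked $F$ for Frobenius.

Write $\xi=(\delta,\beta)\in\mathbb R^s$. The tangent space at $\xi_0$ is $\mathcal T=\{t=(v,\gamma):v^T\delta_0=0\}$, and local coordinates are

$$\xi(t)=(\delta(v),\beta_0+\gamma),\qquad \delta(v)=(\delta_0+v)/(1+\|v\|^2)^{1/2}.$$

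Decompose a contrast as $a=a^\perp+c_a(\delta_0,0)$ with $a^\perp\in\mathcal T$. A *tangent covariance* is a symmetric matrix $V$ that annihilates $(\delta_0,0)$ and has eigenvalues in $[c,C]$ on $\mathcal T$. Its leading $p_1\times p_1$ block is $V_\delta$.

The oracle normality of Green et al. (2021), with $V$ the sandwich covariance, is the following property of an estimator $\hat\xi$.

**(N)** For every sequence of nonzero contrasts with $a_1=0$,
$$\sqrt n\,a^T(\hat\xi-\xi_0)/(a^TVa)^{1/2}\xrightarrow{d}N(0,1).$$

By the Cauchy–Schwarz inequality, contrasts with $a_1=0$ satisfy

$$c_a^2\le\|a^\perp\|^2(1-\delta_{01}^2)/\delta_{01}^2. \tag{3}$$

Equality holds at $a^*=(0,\delta_{02},\ldots,\delta_{0p_1},0,\ldots,0)$. Our results involve the corrected variance

$$\sigma^2(a)=\frac{a^TVa}{n}+\frac{c_a^2\operatorname{tr}(V_\delta^2)}{2n^2}\asymp\frac{\|a^\perp\|^2}{n}+\frac{c_a^2p_1}{n^2}. \tag{4}$$

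### 2.2 | Generalized estimating equations

Let $B$ be a $K$-dimensional basis, such as B-splines, and fit $\eta_i(\psi,\xi)=B(X_i\delta)\psi+Z_i\beta$. With $A(\eta)=\operatorname{diag}\mu'(\eta)$ and working matrix $R$, put

$$\varrho_i(\eta)=A^{1/2}R^{-1}A^{-1/2}\{Y_i-\mu(\eta)\},\qquad\Omega(\eta)=A^{1/2}R^{-1}A^{1/2}.$$

Hats on $\varrho_i$ and $\Omega$ mean that an estimate $\hat R$ replaces $R$. The estimating equations are

$$\sum_i\omega(X_i\delta)\,\dot\eta_i^T\hat\varrho_i\{\eta_i(\psi,\xi)\}=0, \tag{5}$$

where $\dot\eta_i$ is the Jacobian with respect to the free parameters. The choice $\omega\equiv1$ gives the equations of Green et al. (2021). We allow a trimming weight $\omega$ because the index may be unbounded.

At a root, let $\hat H$ be the average of $\omega\dot\eta_i^T\hat\Omega\dot\eta_i$, and let $\hat M$ be the average outer product of the summands in (5). The sandwich $\hat H^{-1}\hat M\hat H^{-1}$ gives an $s\times s$ covariance $\hat V$ for $\xi$ by the delta method. Neither the roots nor $\hat V$ depend on the coordinates used on the sphere.

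For random $m$-vectors define $\langle x,y\rangle=E\{\omega(U_i)x^T\Omega(\eta_i)y\}$. For $t\in\mathcal T$ put

$$G_it=\operatorname{diag}\{h'(U_i)\}X_iv+Z_i\gamma-\phi_t(U_i), \tag{6}$$

where $\phi_t$ is the function in the span of $B$ that makes $G_it$ orthogonal to that span. On $\mathcal T$ define

$$D=E\{\omega(U_i)G_i^T\Omega(\eta_i)G_i\},\qquad M=\operatorname{cov}\{\omega(U_i)G_i^T\varrho_i(\eta_i)\}.$$

The sandwich covariance is $V=D^{-1}MD^{-1}$, extended by zero to $\mathbb R^s$. We use the following conditions.

**(C1)** $E\exp(\|W_iw\|^2/C)\le2$ for all unit vectors $w$. The functions $h'$ and $h''$ are bounded.

**(C2)** $R$ is nonrandom and positive definite, $\|R^{-1}\|\le C$, and $\|\hat R^{-1}-R^{-1}\|=o_p(n^{-1/4})$. With $R^{-1}$ replaced by any matrix of norm at most one, $\varrho_i$, its first two derivatives, $\Omega$ and its first derivative are continuous and bounded by $F_i$ on $\|\eta-\eta_i\|\le1$. Here $F_i\ge1$ is a function of subject $i$ with $EF_i^8\le C$.

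**(C3)** The weight $\omega\in[0,1]$ has two bounded continuous derivatives and vanishes outside $\mathcal I^m$. The closed interval $\mathcal I$ may depend on $n$ or equal $\mathbb R$. The basis is $C^3$ and orthonormal for $\langle\cdot,\cdot\rangle$, and $\sup_{\mathcal I}\|B^{(j)}\|\le\zeta$ for $0\le j\le3$, where $1\le\zeta=o(n^{1/8})$. Some $f_0$ in its span has bounded derivatives of orders one to three on $\mathcal I$, and
$$\sup_{\mathcal I}|f_0-h|=o(n^{-1/2}),\qquad \sup_{\mathcal I}|f_0'-h'|=o(n^{-1/4}).$$

**(C4)** $\sup_{\mathcal I}|\phi_t^{(j)}|\le C\|t\|$ for $0\le j\le3$. The eigenvalues of $D$ and $M$ lie in $[c,C]$.

The envelope in (C2) exists for the identity link with eight error moments, and for the logit link with sub-Gaussian $\eta_i$. Section 5 verifies all four conditions in an example.

## 3 | LIMITS ON THE ORACLE PROPERTY

All proofs are in the Appendix. We first consider estimators that respect the constraint.

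**Theorem 1. (Unit-length estimators)** *Let $V$ be a tangent covariance. Suppose that $\|\hat\delta\|=1$, that $\hat\xi$ has property (N), and that $\sqrt n(\hat\delta_1-\delta_{01})/V_{11}^{1/2}\xrightarrow{d}N(0,1)$. Then $p_1=o(\sqrt n\,\delta_{01})$.*

The last hypothesis holds if (N) remains true when another coordinate is eliminated. A root of (5) does not depend on that choice. Hence no normality theorem for this root that treats two covariates symmetrically can pass the limit, whatever its other assumptions.

An estimator that leaves the sphere can remove the mean of (1). The next result shows that it cannot remove the fluctuation.

Take the identity link, with $N_m(0,\Sigma)$ errors independent of $W_i$ and $\Sigma$ fixed and nonsingular. Let $t\mapsto\phi_t$ now be any linear map with $\sup_{\mathbb R}(|\phi_t|+|\phi_t'|)\le C\|t\|$, and define $G_i$ by (6). Let $P_t$ have coefficients $\xi(t)$ and index function $h-\phi_t$, with the design law held fixed. Its information at zero is $J=E(G_i^T\Sigma^{-1}G_i)$. The choice $\phi_t=0$ corresponds to known $h$. A least favorable choice, when it meets the bound above, gives the semiparametric information. Put

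$$\mathcal N_n=\{t\in\mathcal T:\|t\|\le p_1^{1/3}n^{-1/2},\ \|t\|_\infty\le(\log s/n)^{1/2}\}.$$

**Theorem 2. (Efficiency bound)** *In this Gaussian-error model, assume (C1), $s=o(n)$, and that $J$ has eigenvalues in $[c,C]$. Define $\sigma(a)$ by (4) with $V=J^{-1}$. For every sequence of nonzero $a\in\mathbb R^s$, every estimator $\hat\tau$ of $\tau(t)=a^T\xi(t)$, and every $x>0$,*

$$\liminf_n\Big[\sup_{\mathcal N_n}P_t\{\hat\tau-\tau(t)\le-x\sigma(a)\}+\sup_{\mathcal N_n}P_t\{\hat\tau-\tau(t)\ge x\sigma(a)\}\Big]\ge2\Phi(-x).$$

Here $\Phi$ is the standard normal distribution function, so the right side is the value given by an $N(0,\sigma^2(a))$ error. At $a^*$, the curvature term in (4) is negligible exactly when $p_1=o(n\delta_{01}^2)$. The alternatives move each coefficient very little, so the usual minimum-signal condition does not exclude them.

## 4 | ATTAINING THE LIMITS

### 4.1 | A rescaled oracle estimator

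Given a root of (5), let $\hat c_a=a^T(\hat\delta,0)$ and define

$$\tilde\xi=\Big(\big\{1+\operatorname{tr}\hat V_\delta/(2n)\big\}\hat\delta,\ \hat\beta\Big),\qquad
\hat\sigma^2(a)=\frac{a^T\hat Va}{n}-\frac{\hat c_a^2\operatorname{tr}(\hat V_\delta^2)}{2n^2}.$$

**Theorem 3. (Normality of every contrast)** *Assume (C1)–(C4) and $s=o(n^{1/2})$. With probability tending to one, (5) has a locally unique root near the truth. For this root, with $V=D^{-1}MD^{-1}$, and for every sequence of nonzero $a\in\mathbb R^s$:*

*(i) $\{a^T(\hat\xi-\xi_0)+c_a\operatorname{tr}V_\delta/(2n)\}/\sigma(a)\xrightarrow{d}N(0,1)$.*

*(ii) $a^T(\tilde\xi-\xi_0)/\sigma(a)\xrightarrow{d}N(0,1)$ and $\hat\sigma(a)/\sigma(a)\to1$ in probability.*

*Moreover,*

*(iii) $\hat\xi$ has property (N) if and only if $p_1=o(\sqrt n\,\delta_{01})$, and $\tilde\xi$ has it if and only if $p_1=o(n\delta_{01}^2)$.*

Thus $a^T\tilde\xi\pm z_{\alpha/2}\hat\sigma(a)$ is a valid interval for every contrast, including one whose sandwich variance is zero. It needs no computation beyond the usual fit. The minus sign in $\hat\sigma^2$ is intended: evaluating the sandwich at $\hat\delta$ already adds twice the curvature term.

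### 4.2 | Penalized equations in ultra high dimension

Now add unimportant covariates, giving $p_n+q_n$ in total. Subtract from (5) the SCAD derivative terms of Green et al. (2021), with tuning parameters $\lambda_1,\lambda_2$. These terms vanish at zero and at coefficients exceeding $3.7$ times the tuning parameter in absolute value.

**Theorem 4. (Penalized equations)** *In addition to the conditions of Theorem 3, suppose that (2) holds conditionally on all covariates and that the added covariates are uniformly sub-Gaussian. Suppose also that $\log(p_n+q_n)=O(n^{1/2})$ and*

$$n^{-1/4}\ll\min(\lambda_1,\lambda_2)\le\max(\lambda_1,\lambda_2)\ll\min_{j\le s}|\xi_{0j}|.$$

*Pad the root in Theorem 3 with zeros. With probability tending to one, it solves the penalized equations for the basis and the important covariates. The other equations are $o_p\{n\min(\lambda_1,\lambda_2)\}$ in maximum norm.*

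Conclusions (i) and (ii) of Theorem 3 in Green et al. (2021) therefore extend to $s=o(n^{1/2})$ under our conditions. For this root, their conclusion (iv) holds exactly when $p_1=o(\sqrt n\,\delta_{01})$.

## 5 | A GAUSSIAN EXAMPLE

Let the columns of $W_i$ be independent $N_m(0,\Gamma)$ vectors, where $\Gamma$ is a fixed nonsingular correlation matrix. Use the identity link and independent $N_m(0,\Sigma)$ errors, with $\Sigma$ known. Let $h$ be fixed and nonconstant, with bounded derivatives of orders 1 to 21. A sine function is one example.

Writing $\dot H=\operatorname{diag}h'(U_i)$, the classical efficient covariance is

$$V=\operatorname{diag}\{\nu_1(I-\delta\delta^T),\ \nu_2I\},\qquad
\nu_1^{-1}=E\operatorname{tr}(\Sigma^{-1}\dot H\Gamma\dot H),\quad\nu_2^{-1}=\operatorname{tr}(\Sigma^{-1}\Gamma). \tag{7}$$

Below, *uniformly* means along every sequence $t\in\mathcal N_n$, with $h$ fixed and (7) evaluated at $\xi(t)$.

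**Corollary 1. (Exact limits)** *In this model, let $p_1=o(n)$, $q_1=o(n^{1/2})$ and $\delta_{01}\gg(\log s/n)^{1/2}$.*

*(a) An estimator satisfying the hypotheses of Theorem 1 uniformly exists if and only if $p_1=o(\sqrt n\,\delta_{01})$.*

*(b) An estimator with property (N) uniformly exists only if $p_1=o(n\delta_{01}^2)$. If $\delta_{01}=O(p_1^{-1/2})$, this condition is also sufficient.*

*(c) If $s=o(n^{1/2})$, one estimator attains the bound of Theorem 2 for every contrast.*

*The estimators that attain these limits do not use $h$.*

For equal coefficients, $a^*$ is proportional to the contrast $\delta_2+\cdots+\delta_{p_1}$. If $p_1^3/n\to\kappa$, its usual Wald statistic converges to $N(-\sqrt{\nu_1\kappa}/2,\,1)$. If $n^{1/3}\ll p_1\ll n^{1/2}$, the coverage of the Wald interval tends to zero, while the rescaled interval remains valid. If $p_1^2/n\to\kappa$, the variance bound is $1+\nu_1\kappa/2$ times the classical one.

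## 6 | DISCUSSION

The two limits come from the normalization. Under the conditions of Theorem 3, write $\hat\xi=\xi(\hat t)$ with $\hat t=(\hat v,\hat\gamma)$. Then

$$\frac{\hat\delta_j}{\hat\delta_1}-\frac{\delta_{0j}}{\delta_{01}}=\frac{\hat v_j-\hat v_1\delta_{0j}/\delta_{01}}{\delta_{01}+\hat v_1}.$$

By Lemma 2 below, every contrast of these ratios is asymptotically normal as soon as $\sqrt n\,\delta_{01}\to\infty$. When many coefficients are important, one can therefore either report ratios or rescale the unit vector.

Our positive results have restrictions. They use strong smoothness, concern a local root, and stop at $s=o(n^{1/2})$. In particular, we do not show that the second limit is attained when $\delta_{01}\gg p_1^{-1/2}$. We have used only the conclusions and growth conditions printed in Green et al. (2021), not the assumptions in its web appendix. Our results bound possible extensions of its theorems and do not assert that they are incorrect.

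## APPENDIX: PROOFS

Write $\mathbb P_n$ for an average over subjects and $\Pi$ for the projection $(v,\gamma)\mapsto(v,0)$. For $\|v\|\le1$, direct expansion gives

$$a^T\{\xi(t)-\xi_0\}=a^{\perp T}t-\tfrac12c_a\|v\|^2+O(\|a^\perp\|\|v\|^3+|c_a|\|v\|^4). \tag{A1}$$

### A.1 | Proof of Theorem 1

Put $e=\hat\delta-\delta_0$ and $d=\delta_{01}(V_{11}/n)^{1/2}$. Since $V$ annihilates $(\delta_0,0)$, we have $a^{*T}Va^*=\delta_{01}^2V_{11}$. Thus $N_1=\delta_{01}e_1/d$ and $N_2=a^{*T}(\hat\xi-\xi_0)/d$ both converge to $N(0,1)$. By (1),

$$N_1+N_2=-\|e\|^2/(2d)\le0.$$

The pair is tight. In any subsequential limit, the sum is nonpositive and has mean zero, so it vanishes. Hence $\|e\|^2=o_p(\delta_{01}/\sqrt n)$.

At least $p_1-2$ indices $j\in\{2,\ldots,p_1\}$ have $\delta_{0j}^2\le1/2$, and therefore $V_{jj}\ge c$. Convergence in (N) is uniform in $a$, because it holds along every sequence. For large $n$, each of these indices thus satisfies $P(ne_j^2>c/4)\ge1/2$.

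The fraction of these events that occur has mean at least $1/2$, so it exceeds $1/4$ with probability at least $1/3$. On that event $\|e\|^2\ge c(p_1-2)/(16n)$. Comparing the two bounds proves the theorem. ∎

### A.2 | Proof of Theorem 2

Changing the sign of $a$ if necessary, assume $c_a\ge0$. Write $\sigma=\sigma(a)$, fix $y>2x$, and use the prior $t\sim N(t_0,Q)$ on $\mathcal T$, where

$$t_0=-\frac{y\,Va}{n\sigma},\qquad Q=\frac{y\,c_a\,V\Pi V}{n^2\sigma}.$$

By (4), $\|t_0\|=O(n^{-1/2})$ and $\|Q\|=O(n^{-1}p_1^{-1/2})$. The rank of $Q$ is at most $p_1$. Consequently $E\|t\|^4=O(p_1/n^2)$ and $\|t\|_\infty=o_p\{(\log s/n)^{1/2}\}$. The prior probability of $\mathcal N_n$ therefore tends to one.

*Separation.* The variance of $a^{\perp T}t$ is at most $\|a^\perp\|^2\|Q\|=o(\sigma^2)$. The variable $\|v\|^2$ has mean $\operatorname{tr}(\Pi Q)+O(1/n)$ and variance $O(n^{-2})$, and $c_a/n=o(\sigma)$. The remainder in (A1) is $o_p(\sigma)$. Hence, under the prior,

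$$\tau(t)-\tau(0)=a^Tt_0-\tfrac12c_a\operatorname{tr}(\Pi Q)+o_p(\sigma)=-y\sigma+o_p(\sigma). \tag{A2}$$

*Linearization.* We have $\|\delta(v)-\delta_0\|\le\|v\|$ and $\|\delta(v)-\delta_0-v\|\le C\|v\|^2$. Taylor's theorem and (C1) show that the conditional mean under $P_t$ differs from $\eta_i+G_it$ by at most $C\|t\|^2$ in $L^2$.

The two Gaussian regression laws for $n$ subjects thus have Kullback–Leibler divergence at most $Cn\|t\|^4$. By convexity, their mixtures have divergence $O(p_1/n)\to0$. We may therefore replace the mixture by that of the linear model.

*Testing.* Put $\hat J=\mathbb P_nG_i^T\Sigma^{-1}G_i$. The rows of $G_i$ are sub-Gaussian and $s=o(n)$, so a net argument and Bernstein's inequality give $\|\hat J-J\|=o_p(1)$.

Condition on the covariates. A sufficient statistic $z$ is $N(0,I)$ at $t=0$ and $N(u,I+Q')$ under the mixture, where

$$u=(n\hat J)^{1/2}t_0,\qquad Q'=n\hat J^{1/2}Q\hat J^{1/2}.$$

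We have $\|Q'\|\to0$ in probability, and

$$\|u\|^2+\tfrac12\operatorname{tr}(Q'^2)=\{1+o_p(1)\}\frac{y^2}{\sigma^2}\Big\{\frac{a^TVa}{n}+\frac{c_a^2\operatorname{tr}(V_\delta^2)}{2n^2}\Big\}=y^2+o_p(1).$$

In an eigenbasis of $Q'$, with eigenvalues $\ell_j$, the log likelihood ratio is

$$\sum_j\frac{\ell_j(z_j^2-1)+2u_jz_j}{2(1+\ell_j)}+\frac12\sum_j\Big\{\frac{\ell_j-u_j^2}{1+\ell_j}-\log(1+\ell_j)\Big\}.$$

The second term tends to $-y^2/2$. Under the null, the first is centered, its variance tends to $y^2$, and each higher cumulant is $O(\max_j\ell_j)$. The log likelihood ratio thus converges to $N(-y^2/2,y^2)$.

The smallest sum of the two testing errors is the null expectation of the minimum of one and the likelihood ratio. It converges to $2\Phi(-y/2)$, also after averaging over the covariates.

Apply this to the test that rejects when $\hat\tau\le\tau(0)-x\sigma$. By (A2), its errors are bounded by the two suprema in the theorem, up to $o(1)$. Let $y\downarrow2x$. ∎

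### A.3 | Two lemmas

**Lemma 1.** *If $y_1,\ldots,y_n\ge0$ are independent and $E\exp(y_i^2/C_0)\le2$, then*
$$P\Big\{\sum_iy_i^4>C(n+u^2)\Big\}\le2e^{-u}\qquad(u\ge0).$$
*Consequently, under (C1) and $s=o(n^{1/2})$, we have $\sup_{\|w\|=1}\mathbb P_n\|W_iw\|^4=O_p(1)$. Also $\max_i\|W_i\|=o_p(n^{1/4})$.*

*Proof.* Let $T^2=2C_0\log n$. Then $E\exp\{y_i^21(y_i>T)/(2C_0)\}\le1+2/n$. With probability at least $1-e^{-u}$, it follows that $\sum y_i^21(y_i>T)\le2C_0(u+2)$. Squaring bounds the corresponding sum of fourth powers.

For the other terms, apply $e^x\le1+2x$ on $[0,1]$ to $y_i^41(y_i\le T)/T^4$. Their sum is at most $Cn+T^4u\le C'(n+u^2)$, with probability at least $1-e^{-u}$.

Take $u=2s+\sqrt n$ and a $1/2$-net of the unit sphere with at most $5^s$ points. This bounds the seminorm $(\mathbb P_n\|W_iw\|^4)^{1/4}$. The same net and a union bound give $\max_i\|W_i\|=O_p(\sqrt{s+\log n})$. ∎

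Put $b=B/\zeta$ and reparametrize (5) by $\theta=(\chi,t)$, with

$$f_\theta=f_0+b^T\chi-\phi_t,\qquad\eta_i(\theta)=f_\theta\{X_i\delta(v)\}+Z_i(\beta_0+\gamma).$$

Let $\Psi(\theta)$ be the left side of (5) in these coordinates, divided by $n$. Let $\mathcal B=\{\|\theta\|\le n^{-1/4}\}$. Define

$$\varphi_i=D^{-1}\omega(U_i)G_i^T\varrho_i(\eta_i),\qquad\bar\varphi=\mathbb P_n\varphi_i.$$

The $\varphi_i$ have mean zero and covariance $V$. By (C1) and (C2), $E(u^T\varphi_i)^4\le C$ for unit vectors $u$.

**Lemma 2.** *Under the conditions of Theorem 3, with probability tending to one $\Psi$ has exactly one root $\hat\theta=(\hat\chi,\hat t)$ in $\mathcal B$, and*

$$\|\hat\theta\|=o_p(n^{-1/4}),\qquad\|\hat t-\bar\varphi\|=o_p(n^{-1/2}),\qquad\|\hat V-V\|_F=o_p(1).$$

*For the identity link, it is the only root with $\|t\|\le n^{-1/4}/2$.*

*Proof.* **Step 1: derivative bounds.** By Lemma 1, with probability tending to one, $\|\eta_i(\theta)-\eta_i\|\le1$ for all $\theta\in\mathcal B$ and all $i$ with $X_i\delta(v)\in\mathcal I^m$. Other subjects contribute nothing, so the envelope in (C2) applies.

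Consider a derivative of $\Psi$ of order at most two, or of $\hat H(\theta)$ or $\hat M(\theta)$ of order at most one, evaluated on unit vectors. By the chain rule, it is bounded by a fixed number of averages of the form

$$C\,\mathbb P_nF_i^2\prod_{l=1}^3(1+\|W_iw_l\|).$$

The vectors $w_l$ have bounded norm and do not depend on $i$. Hölder's inequality and Lemma 1 show that all these derivatives are $O_p(1)$ in operator norm, uniformly on $\mathcal B$.

The same bound shows that replacing $\hat R$ by $R$ changes $\nabla\Psi$, $\hat H$ and $\hat M$ by $o_p(n^{-1/4})$. So does replacing $f_0,f_0'$ by $h,h'$ in $\hat H(0)$ and $\hat M(0)$.

**Step 2: behavior at zero.** Replacing $\eta_i(0)$ by $\eta_i$ inside $\hat\varrho_i$ changes $\Psi(0)$ by $o_p(n^{-1/2})$. What remains is linear in the $m^2$ entries of $\hat R^{-1}$, and the coefficient of each entry is a centered average.

Second moments now show that replacing $f_0'$ by $h'$, and $\hat R$ by $R$, costs $o_p(n^{-1/4}\sqrt{s/n})=o_p(n^{-1/2})$. Since $\|b\|\le1$, we obtain

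$$\|\Psi_\chi(0)\|=O_p(n^{-1/2}),\qquad\|\Psi_t(0)-D\bar\varphi\|=o_p(n^{-1/2}). \tag{A3}$$

Let $N_i$ be the derivative at zero of the $i$th summand, computed with $R$. Given $W_i$, the means of $\varrho_i(\eta_i)$ and its derivative are $0$ and $-\Omega(\eta_i)$. By (C3) and the orthogonality in (6),

$$EN_i=-H+o(n^{-1/4}),\qquad H=\operatorname{diag}(\zeta^{-2}I_K,D).$$

Because $\|b\|,\|b'\|\le1$, the rows and columns of $N_i$ indexed by $\chi$ have expected squared Frobenius norm $O(s)$. Their centered averages are $O_p(\sqrt{s/n})=o_p(n^{-1/4})$.

Let $\Delta_i$ be the centered $tt$ block of $N_i$, and put $\Delta=\mathbb P_n\Delta_i$. For unit vectors $u,u'$, the variable $u^T\Delta_iu'$ has bounded fourth moment. Thus

$$\nabla\Psi(0)=-H+\operatorname{diag}(0,\Delta)+o_p(n^{-1/4}),\qquad\|\Delta\|_F=O_p(s/\sqrt n)=o_p(1). \tag{A4}$$

**Step 3: the root.** By Step 1 and (A4), the map $\theta\mapsto\theta+H^{-1}\Psi(\theta)$ has Lipschitz constant $O_p(\|\Delta\|+\zeta^2n^{-1/4})=o_p(1)$ on $\mathcal B$. By (A3), its value at zero has norm $O_p(\zeta^2n^{-1/2}+\sqrt{s/n})=o_p(n^{-1/4})$. The contraction theorem gives existence, uniqueness and the bound on $\hat\theta$.

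For the identity link, $\Psi_\chi$ is affine in $\chi$. Uniformly over $\|t\|\le n^{-1/4}$, its slope is $-\zeta^{-2}I+O_p(n^{-1/4})$. Its value at $\chi=0$ is $O_p(n^{-1/2})$, by (A3), (A4) and Taylor's theorem. Every root with $\|t\|\le n^{-1/4}/2$ therefore has $\|\chi\|=o_p(n^{-1/4})$ and lies in $\mathcal B$.

**Step 4: the expansion.** Expanding $\Psi_t(\hat\theta)=0$ gives

$$(D-\Delta)(\hat t-\bar\varphi)=\Delta\bar\varphi+o_p(n^{-1/2}).$$

Write $n^2\Delta\bar\varphi=\sum_{i\ne j}\Delta_i\varphi_j+\sum_i\Delta_i\varphi_i$. The first sum has expected squared norm at most $2n^2\|V\|E\|\Delta_1\|_F^2=O(n^2s^2)$.

For the second, $\|E\Delta_1\varphi_1\|=O(s)$ and $E\|\Delta_1\varphi_1\|^2=O(s^3)$. Hence $\|\Delta\bar\varphi\|=O_p(s/n)=o_p(n^{-1/2})$, which proves the expansion.

**Step 5: the sandwich.** An $s\times s$ matrix of operator norm $o_p(n^{-1/4})$ has Frobenius norm $o_p(1)$. Step 1 and the second-moment calculation for (A4) give

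$$\hat H=H+\operatorname{diag}(0,\Delta')+o_p(n^{-1/4}),\qquad\|\Delta'\|_F+\|\hat M_{tt}-M\|_F=o_p(1).$$

Also $\operatorname{tr}\hat M_{\chi\chi}=O_p(1)$, since $\|b\|\le1$.

By block inversion, the $t$ rows of $\hat H^{-1}$ are $S^{-1}(-\Lambda,I)$, where $\Lambda=\hat H_{t\chi}\hat H_{\chi\chi}^{-1}$ and $S=\hat H_{tt}-\Lambda\hat H_{\chi t}$. Here $\|\Lambda\|=o_p(\zeta^2n^{-1/4})=o_p(1)$ and $\|S-D\|_F=o_p(1)$.

Positive semidefiniteness gives $\|\hat M_{\chi t}\|_F^2\le\|\hat M_{tt}\|\operatorname{tr}\hat M_{\chi\chi}$. All terms containing $\Lambda$ are therefore $o_p(1)$ in Frobenius norm. Finally, the derivative of $\xi(t)$ at $\hat t$ differs from the inclusion of $\mathcal T$ by $o_p(n^{-1/4})$. This proves the claim for $\hat V$. ∎

### A.4 | Proof of Theorem 3

Write $\sigma=\sigma(a)$, $S_k=\sum_{j\le k}\Pi\varphi_j$ and $g_i=a^\perp-c_aS_{i-1}/n$. Lemma 2 gives

$$\|\hat v\|=O_p(\sqrt{p_1/n}),\qquad\|\hat v\|^2=\|S_n\|^2/n^2+o_p(\sqrt{p_1}/n).$$

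The diagonal part of $\|S_n\|^2/n^2$ is $\operatorname{tr}V_\delta/n+O_p(p_1n^{-3/2})$. Substitution in (A1) yields

$$a^T(\hat\xi-\xi_0)+\frac{c_a\operatorname{tr}V_\delta}{2n}=\frac1n\sum_{i=1}^n\varphi_i^Tg_i+o_p(\sigma).$$

The sum is a martingale. For $k\le n$, the variable $S_k^TVS_k$ has mean $k\operatorname{tr}(V_\delta^2)$ and variance $O(np_1^2+n^2p_1)$. Also, $a^TVS_k$ is centered with variance $O(n\|a^\perp\|^2)$. Since $p_1\to\infty$, uniformly in $i\le n+1$,

$$g_i^TVg_i=a^TVa+c_a^2(i-1)\operatorname{tr}(V_\delta^2)/n^2+o_{L^2}(n\sigma^2). \tag{A5}$$

The martingale's total conditional variance is therefore $\sigma^2\{1+o_p(1)\}$. The sum of the fourth moments of its increments is at most $Cn^{-3}\max_iE\|g_i\|^4=O(\sigma^4/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves (i).

Lemma 2 and (A1) give

$$\operatorname{tr}(\hat V_\delta-V_\delta)=o_p(\sqrt{p_1}),\qquad\hat c_a-c_a=O_p(\|a^\perp\|\sqrt{p_1/n}+|c_a|p_1/n).$$

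Hence $a^T(\tilde\xi-\hat\xi)=c_a\operatorname{tr}V_\delta/(2n)+o_p(\sigma)$, which proves the first claim in (ii).

Since $\hat V$ annihilates $(\hat\delta,0)$, we have $a^T\hat Va=g^T\hat Vg$ with $g=a-\hat c_a(\hat\delta,0)$. The preceding bounds give $\|g-g_{n+1}\|=o_p(\sqrt n\,\sigma)$. By (A5),

$$a^T\hat Va/n=a^TVa/n+c_a^2\operatorname{tr}(V_\delta^2)/n^2+o_p(\sigma^2).$$

The term subtracted in $\hat\sigma^2(a)$ is $c_a^2\operatorname{tr}(V_\delta^2)/(2n^2)+o_p(\sigma^2)$. This completes (ii).

For (iii), standardize by $(a^TVa/n)^{1/2}$. The absolute bias in (i) then has order $|c_a|p_1/(\sqrt n\|a^\perp\|)$. The variance in (i) and (ii) exceeds one by a term of order $c_a^2p_1/(n\|a^\perp\|^2)$.

By convergence of types, the limit is standard normal exactly when the relevant terms vanish. Maximizing them by (3) gives the two conditions. ∎

### A.5 | Proof of Theorem 4

Since $\|\hat\xi-\xi_0\|=o_p(n^{-1/4})$, every important estimate lies where the SCAD derivative is zero, with probability tending to one. This proves the first claim.

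Let $x_{ij}\in\mathbb R^m$ be an unimportant covariate. Its equation, divided by $n$, is $\mathbb P_nx_{ij}^Tk_i(\hat\theta)$. Here $k_i=\omega\operatorname{diag}(f_\theta')\hat\varrho_i$ for an index covariate, and $k_i=\omega\hat\varrho_i$ for a linear one.

Integrating the tail bound in Lemma 1 gives $E\max_j\mathbb P_n\|x_{ij}\|^4\le C$. As in Step 1 of Lemma 2, we may replace $k_i(\hat\theta)$ by its value $k_i^0$ at the true parameters and $R$. The error is $o_p(n^{-1/4})$, uniformly in $j$.

The variables $x_{ij}^Tk_i^0$ are centered and bounded by $CF_i\|x_{ij}\|$. Symmetrization, the maximal inequality for Rademacher sums and Hölder's inequality give

$$E\max_j|\mathbb P_nx_{ij}^Tk_i^0|\le C\sqrt{\frac{\log(p_n+q_n)}{n}}\,(EF_1^4)^{1/4}\big(E\max_j\mathbb P_n\|x_{ij}\|^4\big)^{1/4}=O(n^{-1/4}).$$

This is $o\{\min(\lambda_1,\lambda_2)\}$. ∎

### A.6 | Proof of Corollary 1

*Conditions.* Take $R=\hat R=\Sigma$, $r=\log\log n$ and $\mathcal I=[-r,r]$. Use splines of order 21 with $K\asymp n^{1/41}$ equally spaced knots. Put $\omega(u)=\prod_jw(r-|u_j|)$, where $w(x)=10x^3-15x^4+6x^5$ on $[0,1]$, extended by zero on the left and one on the right.

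Conditions (C1) and (C2) are immediate. Spline approximation (de Boor, 2001, Chapter XII) gives $\sup_{\mathcal I}|f_0^{(j)}-h^{(j)}|\le C(r/K)^{21-j}$ for $j\le3$, which is sufficient for (C3).

The density of $U_i$ is at least $n^{-o(1)}$ on $\mathcal I^m$. On at least half of each knot interval, $w(r-|u|)\ge cK^{-3}$. Equivalence of norms for polynomials of fixed degree therefore gives, for every spline $f$,

$$\langle f(U_i),f(U_i)\rangle\ge n^{-o(1)}K^{-4}\sup_{\mathcal I}f^2.$$

Markov's inequality for polynomials bounds derivatives up to order three by $CK^3\sup_{\mathcal I}|f|$. We may thus take $\zeta=K^5n^{o(1)}=o(n^{1/8})$.

For $t\in\mathcal T$, the vectors $X_iv$ and $Z_i\gamma$ are centered and independent of each other and of $U_i$. Hence $\phi_t=0$, and $D$ and $M$ are scalar on each of the two blocks. Since $\omega(U_i)\to1$, the sandwich covariance equals (7) up to a factor $1+o(1)$ on each block. This verifies (C4). All constants are uniform in $\xi$.

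*Selecting the root.* When $s=o(n^{1/2})$, choose the root whose $\xi$ component is within $n^{-1/4}/4$ of a pilot estimate. By Lemma 2, any pilot with error $o_p(n^{-1/4})$ selects the correct root with probability tending to one.

On $\mathcal N_n$, the center is such a pilot. If $Eh'(U_{i1})>0$ and $\|\beta_0\|$ is bounded, a data-based pilot is also available. Average the first-visit covariate vector times $Y_{i1}$, and normalize the index block. Stein's identity and a variance calculation give error $O_p(\sqrt{s/n})$.

*The three claims.* On $\mathcal N_n$ we have $\delta_1/\delta_{01}\to1$. Formula (7) and the bound $\|v\|\le p_1^{1/3}n^{-1/2}$ also show that moving within $\mathcal N_n$ changes both $\sigma(a)$ and $(a^TVa/n)^{1/2}$ by $o\{\sigma(a)\}$.

Theorem 3(ii) now proves (c). For (a), necessity is Theorem 1. The stated condition implies $s=o(n^{1/2})$, so sufficiency follows from Theorem 3(iii) and from Theorem 3(i) applied to the first coordinate.

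For sufficiency in (b), the two assumptions imply $p_1=o(n^{1/2})$, and Theorem 3(iii) applies. For necessity, suppose that $p_1/(n\delta_{01}^2)$ stays away from zero along a subsequence. Then, for some $\varepsilon>0$,

$$a^{*T}Va^*/n\le(1-\varepsilon)\sigma^2(a^*)$$

along that subsequence. Uniform validity of (N) would bound the sum in Theorem 2 by $2\Phi(-x/\sqrt{1-\varepsilon})+o(1)$. This contradicts that theorem with $\phi_t=0$. ∎

## REFERENCES

Andresen, A. and Spokoiny, V. (2014) Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics*, 8, 3077–3125.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45, 923–958.

Cui, S., Guo, X. and Zhang, Z. (2024) Estimation and inference in ultrahigh dimensional partially linear single-index models. arXiv:2404.04471.

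de Boor, C. (2001) *A Practical Guide to Splines*, revised edition. New York: Springer.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021) Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22.

Green, B., Lian, H., Yu, Y. and Zu, T. (2021) Ultra high-dimensional semiparametric longitudinal data analysis. *Biometrics*, 77, 903–913.

Hall, P. and Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*. New York: Academic Press.

Ingster, Y.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Koltchinskii, V., Löffler, M. and Nickl, R. (2020) Efficient estimation of linear functionals of principal components. *The Annals of Statistics*, 48, 464–490.

Koltchinskii, V. and Lounici, K. (2016) Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 1976–2013.

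Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.J. (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Portnoy, S. (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16, 356–366.

Wang, L. (2011) GEE analysis of clustered binary data with diverging number of covariates. *The Annals of Statistics*, 39, 389–417.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026) Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
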